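# Hiding a Planted Subgraph by Edge Deletions: The Threshold and the Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Elimelech and Huleihel studied the detection of a graph $\Gamma$ planted with edge probability $p$ in $\mathcal G(n,q)$, when an adversary may delete non-planted edges under both hypotheses. Their impossibility proof erases almost the whole graph, and their bounds do not match at logarithmic density. We determine how far these results can be improved.

First, for all $n$, $\Gamma$ and $q<p$, the optimal risk is attained exactly by an adversary that is idle under the null and deletes at most $(p-q)|e(\Gamma)|$ edges on average under the alternative. Second, for fixed $p,q$ and arbitrary $\Gamma$, two Hall-type inequalities define a parameter $h(\Gamma)\ge|v(\Gamma)|$ such that the risk tends to one if $h(\Gamma)\le n^{1-\varepsilon}$ and to zero if $h(\Gamma)\ge n^{1+\varepsilon}$. Third, for fixed $p,q$, maximum density $o(\log n)$ and at most $n^{1-\varepsilon}$ edges, we find the number of deletions needed. It is asymptotically $p-q$ times the number of edges at vertices of degree above $\sqrt n$, up to a factor $n^{\varepsilon}$ in this cutoff.

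## 1 Introduction

A test for a planted subgraph should survive some departure from the random model. A classical benchmark is the monotone adversary of Feige and Krauthgamer [FK00], which may delete any edge that was not planted. Elimelech and Huleihel [EH26] brought this adversary to the detection of an arbitrary graph $\Gamma$:

- Under $\mathcal H_0$, the statistician sees an adversarially chosen subgraph of $\mathcal G(n,q)$.
- Under $\mathcal H_1$, the pairs in a random copy of $\Gamma$ have edge probability $p>q$, and deletions are allowed everywhere else.

Write $k=|v(\Gamma)|$, and let $\mu(\Gamma)$ be the maximum subgraph density. They proved that strong detection is impossible when $k\le n^{1-\varepsilon}$ and $\mu(\Gamma)=o(\log k/\log\log k)$, and conjectured that $o(\log k)$ suffices. They also showed that a scan test succeeds when $\mu(\Gamma)\,d_{\rm KL}(p\|q)\ge(1+\varepsilon)\log n$. For $\mu(\Gamma)=\Omega(\log k)$, their lower bound matches this only up to a constant. Their adversary acts under both hypotheses and deletes $\Theta(n^2)$ edges, and they left adversaries with a budget open. This leads to our question.

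> *Which planted subgraphs can be hidden by deleting edges, and how many deletions does it take?*

**Main contributions.**

- *The least favorable adversary.* Deletions under $\mathcal H_0$ are never needed, and $(p-q)|e(\Gamma)|$ expected deletions under $\mathcal H_1$ always suffice (Theorem 1). The statement is exact and non-asymptotic.
- *Statistical limits.* For fixed $p,q$ and every $\Gamma$, we locate the critical size of the ambient graph up to a subpolynomial factor (Theorem 2). The impossibility half concerns graphs with $k\le n^{1-\varepsilon}$, and in that range it implies the conjecture above. The theorem also shows that the scan guarantee can be off by an arbitrarily large constant factor.
- *The number of deletions.* For fixed $p,q$, density $o(\log n)$ and at most $n^{1-\varepsilon}$ edges, only vertices of degree above $n^{1/2\pm\varepsilon}$ must be paid for. The price is $p-q$ deletions per edge (Theorem 3).

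**Related work.** Detection without an adversary is treated in [EH25], and semi-random recovery in [Hul26]. The lower bound in [EH26] passes through the probability that $\mathcal G(n,q)$ contains $\Gamma$, which it estimates using [MNSZ22]. General containment theorems, including [FKNP21] and the recent proof of the second Kahn–Kalai conjecture [OAI26], lose a logarithmic factor in $q$. They therefore cannot locate the threshold when $q$ is constant. Riordan's theorem [Rio00] gives sharp containment results for small maximum degree. When $p<1$, however, containment of $\Gamma$ is the wrong criterion.

Least favorable pairs go back to Huber and Strassen [HS73]. We construct ours by matrix scaling [Sin64], and the key observation is that scaling preserves monotonicity. Our peeling argument resembles the onion decomposition of [LPRZ25]. Our second Hall inequality counts rare neighborhoods, as in sparse mixture detection [DJ04]. Spread measures on vertex embeddings appear in [PSSS22]; here we apply the spread theorem directly to the vertex set of a very large random graph. The last step of Theorem 3 is a second moment computation of the kind used in [EH25].

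**Notation.** We identify a graph with its edge set. Put $V=v(\Gamma)$ and $\kappa=d_{\rm KL}(p\|q)$. The neighborhood of $b$ is $\Gamma(b)$, and its out-neighborhood in an orientation is $\Gamma^+(b)$. The letters $P$ and $Q$ denote the laws of a $p$-random and a $q$-random subset of a ground set that is clear from context. Densities are taken with respect to $Q$. Logarithms are natural.

Section 2 gives the setup and Section 3 the results. Sections 4–6 contain the proofs, and Section 7 lists what remains open.

## 2 Problem Setup and Preliminaries

Let $0<q<p\le1$, and let $\Gamma$ have $k\le n$ vertices, none of them isolated. For an injection $\phi:V\to[n]$ and a graph $G$ on $[n]$, put $G_\phi=\{e\in\Gamma:\phi(e)\in G\}$. Let $F$ be a $p$-random subgraph of $\Gamma$.

Under $\mathcal H_0$ we draw $G\sim\mathcal G(n,q)$, and the adversary deletes any edges. Under $\mathcal H_1$ we draw $\phi$ uniformly, set $G_\phi=F$, and include all other pairs independently with probability $q$. The adversary sees $(\phi,G)$ and deletes any edges outside $\phi(\Gamma)$. Adversaries may be randomized.

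The risk $\mathsf R(\psi)$ of a test is the supremum over adversaries of the sum of its two error probabilities, and $\mathsf R^\star=\min_\psi\mathsf R(\psi)$. We write $\mathsf R^\star_D$ for the optimal risk when at most $D$ edges may be deleted under either hypothesis.

Besides the max-flow min-cut theorem, we use three known results.

**(T1)** [Har60, Str65] Increasing functions are positively correlated under a product measure. Consequently, if $w>0$ is decreasing, a sample from $Q$ can be coupled to contain a sample from the law proportional to $wQ$.

**(T2)** [Tal93] For $p<1$ and $\mathcal C\subseteq2^J$, the points of $\mathcal C$ with a Hamming neighbor outside $\mathcal C$ have $P$-measure at least $c_pP(\mathcal C)(1-P(\mathcal C))/\sqrt{|J|}$, where $c_p>0$.

**(T3)** [FKNP21, Thm. 1.6] Let $S\subseteq[M]$ be a random set of size at most $k$ with $\Pr[I\subseteq S]\le\xi^{|I|}$ for all $I$. For a universal $C$, a uniform subset of $[M]$ of size $\lceil C\xi M\log(2k)\rceil\le M$ contains a possible value of $S$ with probability at least $1/2$.

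Let $Y_b$ be the neighborhood of $b$ in $F$. Given an orientation, put $Y_b^+=Y_b\cap\Gamma^+(b)$.

**Definition 1 (Hall number).** Let $h(\Gamma)$ be the least integer $N\ge2$ for which both conditions below hold.

**(H1)** Some orientation of $\Gamma$ satisfies, for every increasing family $\mathcal U\subseteq2^V$,
$$\#\{b:\Pr[Y_b^+\in\mathcal U]\ge1/2\}\le N\,Q(\mathcal U).$$

**(H2)** For every $A\subseteq V$ and every increasing family $\mathcal U\subseteq2^A$,
$$\sum_{b\notin A}\Pr[Y_b\cap A\in\mathcal U]\le N\,Q(\mathcal U)+|A|\log^2N.$$

Both conditions compare the demand for neighborhoods in $\mathcal U$ with their supply among $N$ random vertices. The first concerns typical neighborhoods. The second also counts rare ones, and its error term accounts for the freedom in placing $A$. Taking $\mathcal U=2^V$ gives $h(\Gamma)\ge k$.

## 3 Main Results

### 3.1 The least favorable adversary

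**Theorem 1.** The following hold for all $n,p,q,\Gamma$ as above.

1. Some adversary under $\mathcal H_1$ deletes at most $\mathsf R^\star(p-q)|\Gamma|$ edges in expectation, and its output law $\mathbb P^\star$ satisfies
$$d_{\rm TV}(\mathbb P^\star,\mathcal G(n,q))=1-\mathsf R^\star.$$
2. Let $\lambda>0$. If $D\ge(p-q)|\Gamma|+\lambda n$, then $\mathsf R^\star_D\ge\mathsf R^\star-2e^{-\lambda^2}$. If $D\le(p-q)|\Gamma|-\lambda n$, then $\mathsf R^\star_D\le2e^{-\lambda^2}$.

Thus a subgraph that can be hidden at all can be hidden in a graph that looks like an untouched $\mathcal G(n,q)$.

For fixed $p,q$, part 2 gives a sharp transition at $D\sim(p-q)|\Gamma|$ whenever $\mathsf R^\star\to1$ and $|\Gamma|=\omega(n)$. One such graph is the spanning hypercube for $q>1/4$, by [Rio00] and the following by-product of the proof.

**Lemma 1.** $\mathsf R^\star$ equals the maximum, over couplings of $F$ and $G\sim\mathcal G(n,q)$, of the probability that $F\subseteq G_\phi$ for some $\phi$.

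### 3.2 Statistical limits

**Theorem 2.** Fix $0<q<p\le1$ and $\varepsilon>0$, and let $\Gamma=\Gamma_n$ be arbitrary.

1. If $h(\Gamma)\le n^{1-\varepsilon}$, then $\mathsf R^\star\to1$.
2. If $h(\Gamma)\ge n^{1+\varepsilon}$, then $\mathsf R^\star\to0$.

The following examples are verified in the appendix.

**Example 1 (Low density).** If $k(p/q)^{\mu(\Gamma)}\le n^{1-\varepsilon}$, then $\mathsf R^\star\to1$. This covers every graph with $k\le n^{1-\Omega(1)}$ and $\mu(\Gamma)=o(\log n)$. That special case also follows from a greedy embedding.

**Example 2 (Small degrees).** If $k\le n^{1-\varepsilon}$, the maximum degree is $n^{o(1)}$, and $\kappa\mu(\Gamma)\le(1-\varepsilon)\log n$, then $\mathsf R^\star\to1$. For these graphs the constant in the scan guarantee is optimal.

**Example 3 (Complete bipartite graphs).** Let $p<1$, and let the sides have sizes $\lceil\alpha\log n\rceil$ and $\lceil n^\beta\rceil$, with $\alpha>0$ and $0<\beta<1$. Let $s^\star$ be the largest $s\in[p,1]$ with $\alpha\,d_{\rm KL}(s\|p)\le\beta$. Then
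$$\log_n h(\Gamma)\to\beta+\alpha\left[d_{\rm KL}(s^\star\|q)-d_{\rm KL}(s^\star\|p)\right]>\beta+\alpha\kappa.$$
The critical $\alpha$ is therefore below $(1-\beta)/\kappa$, whereas the scan guarantee needs $\alpha>1/\kappa$. Condition (H1) already holds at $N=n^{\beta+\alpha\kappa+o(1)}$, so (H2) cannot be omitted.

For $\beta>1/2$ and small $\alpha$, the maximum degree detects this graph when there is no adversary, and yet $\mathsf R^\star\to1$. Robustness thus has a statistical cost even when $\mu(\Gamma)=\Theta(\log k)$.

### 3.3 The number of deletions

When $|\Gamma|$ is much smaller than $n$, the total edge count no longer has to be corrected. Let $e_t$ be the number of edges of $\Gamma$ with an endpoint of degree at least $t$.

**Theorem 3.** Fix $0<q<p\le1$ and $\varepsilon,\delta\in(0,1/2)$.

1. Suppose $\mu(\Gamma)=o(\log n)$ and $|\Gamma|\le n^{1-\varepsilon}$, and put $t=n^{1/2-\varepsilon}$. If $D\ge(1+\delta)(p-q)e_t$, then $\mathsf R^\star_D\to1$, even if the adversary is idle under $\mathcal H_0$.
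2. Let $\Gamma$ be arbitrary, let $t=\omega(\sqrt{n\log n})$, and suppose $e_t>0$. If $D\le(1-\delta)(p-q)e_t$, then $\mathsf R^\star_D\to0$.

The test in part 2 also tolerates deletions of planted edges. Both parts therefore hold in the model proposed in [EH26, Sec. 6], where the budget may be spent anywhere.

## 4 Proof of Theorem 1

Let $\ell(f)=P(f)/Q(f)$ for $f\subseteq\Gamma$. This function is increasing. Fix $t>0$ and consider the equations
$$w(G)=\frac1{1+t\,\mathbb E_\phi[\ell(G_\phi)u(G_\phi)]},\qquad u(f)=\frac1{1+t\,\mathbb E_Q[w(G)\mid G_\phi=f]}.\tag{1}$$
Here $w$ is invariant under relabeling, so the second expression does not depend on $\phi$.

If $u$ is increasing with values in $[0,1]$, the first equation gives a decreasing $w$. The second then gives an increasing function with values in $[0,1]$. By Brouwer's theorem, (1) has a solution with $u$ increasing and $w$ decreasing.

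Let $\Phi$ be the set of injections, and define
$$\pi(\phi,G)=|\Phi|^{-1}Q(G)\,t\,\ell(G_\phi)u(G_\phi)w(G).$$
By (1), the $G$-marginal of $\pi$ is $Q(G)(1-w(G))$. Its $(\phi,G_\phi)$-marginal is $|\Phi|^{-1}P(f)(1-u(f))$. Call the total mass $m_t$.

**The adversary.** Under $\pi$, given $\phi$ and $G_\phi=f$, the pairs outside $\phi(\Gamma)$ have law proportional to $wQ$. By (T1), this law can be reached from $Q$ by deletions. Our adversary makes these deletions with probability $1-u(f)$, in which case we call it active, and otherwise does nothing.

Its active outputs have sub-probability law $(1-w)Q$. Hence its output law $\mathbb P_t$ satisfies
$$\mathsf R^\star\ge1-d_{\rm TV}(\mathbb P_t,Q)\ge m_t.\tag{2}$$
The expected number of deletions is
$$m_tq\left(\tbinom n2-|\Gamma|\right)-\mathbb E_Q[(1-w(G))|G|]+\mathbb E[(1-u(F))|F|].$$
By (T1), the first expectation is at least $m_tq\binom n2$, and the second is at most $m_tp|\Gamma|$. The total is therefore at most $m_t(p-q)|\Gamma|$.

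**The test.** Let $t\to\infty$ along a sequence on which $u$, $\pi$ and the adversary's kernel converge. This is possible by compactness. The family $\mathcal F=\{f:\ell(f)\lim u(f)>0\}$ is increasing. Let $\psi(G)=1$ if $G_\phi\in\mathcal F$ for some $\phi$. Since $\psi$ is increasing and planted edges are protected,
$$\mathsf R^\star\le\mathsf R(\psi)\le Q(\psi=1)+P(\mathcal F^c).\tag{3}$$

If $\psi(G)=1$, then $tw(G)$ stays bounded. Hence $\pi(\psi=1)\to Q(\psi=1)$ and $\pi(\psi=1,\,G_\phi\notin\mathcal F)\to0$. Also $\pi(G_\phi\notin\mathcal F)\to P(\mathcal F^c)$. It follows that $\lim m_t\ge Q(\psi=1)+P(\mathcal F^c)$. Thus (2) and (3) are equalities in the limit, which proves part 1.

**Proof of Lemma 1.** The limit of $\pi$ extends to a coupling that succeeds with probability at least $\mathsf R^\star$. Conversely, success in any coupling forces $F\notin\mathcal F$ or $\psi(G)=1$. By equality in (3), this has probability at most $\mathsf R^\star$.

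**Proof of part 2.** By Hoeffding's inequality, the edge count under either hypothesis deviates from its mean by $\lambda n/2$ in a given direction with probability at most $e^{-\lambda^2}$. Active outputs have law at most $Q$. So the adversary needs more than $(p-q)|\Gamma|+\lambda n$ deletions with probability at most $2e^{-\lambda^2}$. Letting it abstain in that event proves the first claim. For the second, compare the edge count with $q\binom n2+\lambda n/2$. ∎

## 5 Proof of Theorem 2

In this section $N\to\infty$, $k\le N$, $L=\log N$ and $r=\lceil L^{7/8}\rceil$. We write $N^+$ for any quantity bounded by $N^{1+o(1)}$. All estimates are uniform over the vertices and sets involved.

### 5.1 Plans and outline

Let $J\subseteq A$. A *plan for $J$ in $A$* is a measure $\pi$ on pairs $(y,x)$, with $y\subseteq J$ and $x\subseteq A$, whose $y$-marginal is at most $P$. To *run* it on $y$, output $x$ with probability $\pi(y,x)/P(y)$, and fail otherwise. We use four attributes of a plan:

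- its *loss* is $1-|\pi|$, where $|\pi|$ is its mass;
- its *defect* is the maximum of $|y\setminus x|$ on its support;
- its *load* is the function $g(x)=\sum_y\pi(y,x)/Q(x)$;
- its *cost* is $\mathbb E_Q[g\log^+g]/|\pi|$.

Bounds on the total load of several plans are pointwise. To move a plan to another ground set, discard the coordinates outside that set and fill the new coordinates of $x$ $q$-randomly. This replaces the load by a conditional expectation, so it preserves such bounds.

**Lemma 2.** Let $J_b\subseteq A$, and let $P_b$ be the law of a $p$-random subset of $J_b$. Among families of defect-zero plans for the $J_b$, each of mass at most $m$ and with total load at most $C$, the largest total mass is
$$\min_{\mathcal U\text{ increasing}}\Big\{CQ(\mathcal U)+\sum_b\min\big(m,1-P_b(\mathcal U)\big)\Big\}.$$

*Proof.* Apply max-flow min-cut to the network source $\to b\to(b,y)\to x\to$ sink, where $x\supseteq y$. The capacities are $m$, $P_b(y)$, $\infty$ and $CQ(x)$, respectively. ∎

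**Lemma 3 (Boosting).** Let $|J|\le L^{3/2}$. Suppose a defect-zero plan for $J$ has mass at least $1/L$, loss $\delta$ and load $g$. Then some plan for $J$ has defect at most $r$, loss at most $\delta L^{-20}$ and load at most $N^{o(1)}g$.

*Proof.* If $p=1$ or $J=\emptyset$, rescale the plan. Otherwise let $\mathcal C$ consist of those $y$ with $\sum_x\pi(y,x)\ge P(y)/(2L)$. Then $P(\mathcal C)\ge1/(2L)$ and $P(\mathcal C^c)\le2\delta$.

Let $u_j$ be the measure of the Hamming $j$-neighborhood of $\mathcal C$. By (T2), each step divides $(1-u_j)/u_j$ by at least $1+c_pL^{-3/4}$. Hence $1-u_r\le4L\delta\,e^{-\Omega(L^{1/8})}\le\delta L^{-20}$.

For $y$ within distance $r$ of $\mathcal C$, choose a nearest $y_0\in\mathcal C$ and draw $x$ from $\pi(\cdot\mid y_0)$. The ball of radius $r$ around $y_0$ has measure at most $e^{O(r\log L)}P(y_0)$. So the load grows by a factor of at most $2Le^{O(r\log L)}=N^{o(1)}$. ∎

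Both directions of Theorem 2 pass through the following entropy condition.

**(E)** We have $\mu(\Gamma)=O(L)$. Moreover, whenever $A\subseteq W\subseteq V$ and $|A|\le|W|/L^3$, there is a set $B\subseteq W\setminus A$ of size $(1-o(1))|W|$ with the following property. Each $b\in B$ has a defect-zero plan $\pi_b$ for $\Gamma(b)\cap A$ in $A$ of mass $\Omega(1)$, the total load is at most $NL$, and
$$\sum_{b\in B}\operatorname{cost}(\pi_b)+\kappa\,|\Gamma[W\setminus A]|\le(1+o(1))|W|L.\tag{4}$$

**Proposition 1.**

- (a) If (H1) holds at $N$, then (E) holds.
- (b) If $n=N$ and $\mathsf R^\star\ge c$ for a constant $c>0$, then (E) holds, and (H2) holds at $NL$.

**Proposition 2.** Suppose (E) holds, and (H2) holds at $NL$. Then:

- (a) (H1) holds at some $N^+$.
- (b) $\mathsf R^\star\to1$ whenever $n\ge N^{1+\varepsilon}$ for a fixed $\varepsilon>0$.

*Proof of Theorem 2.* Both Hall conditions are monotone in $N$. For part 1, take $N=\lceil n^{1-\varepsilon}\rceil$ and apply Propositions 1(a) and 2(b). For part 2, suppose $\mathsf R^\star\ge c$ along a subsequence. Propositions 1(b) and 2(a) give $h(\Gamma)\le n^{1+o(1)}$ there, a contradiction. ∎

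### 5.2 Proof of Proposition 1

Let $\mathsf K(X)$ be the KL divergence of the law of a random set $X$ from $Q$. It is superadditive over disjoint blocks of coordinates. If $X$ has density $f$, then $\mathbb E\log^+f(X)\le\mathsf K(X)+1$.

Also, if $X\subseteq J$ contains a random set whose law is at most $P/c$, then
$$\mathsf K(X)\ge\kappa|J|-O(\sqrt{|J|}).\tag{5}$$
Indeed, $\mathsf K(X)\ge|J|\,d_{\rm KL}(\bar p\|q)$, where $\bar p=\mathbb E|X|/|J|\ge p-O(|J|^{-1/2})$. For $p<1$, use the tangent to $d_{\rm KL}(\cdot\|q)$ at $p$. For $p=1$, we have $\bar p=1$.

**Part (a).** By (H1) and Lemma 2, the sets $\Gamma^+(b)$ have defect-zero plans in $V$ of mass $1/2$ and total load at most $N/2$. Let $X_b$ be the output conditioned on success. Its density is at most $N$, so $\mathsf K(X_b)\le L$. By (5), all out-degrees are $O(L)$, and so is $\mu(\Gamma)$. Superadditivity and (5) give
$$\mathsf K(X_b\cap A)+\kappa|\Gamma^+(b)\setminus A|\le L+O(\sqrt L).$$
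Let $B$ consist of the vertices of $W\setminus A$ with no in-neighbor in $A$. It omits $O(|A|L)=o(|W|)$ vertices of $W$. Move the plans of $B$ to $A$. Summing the last display over $b\in W\setminus A$ gives (4).

**Part (b).** Take the coupling of Lemma 1. For $\mathcal O\subseteq2^A$ and a placement of $A$ in $[n]$, count the other vertices of $G$ whose neighborhood in $A$ belongs to $\mathcal O$. Let $Z(\mathcal O)$ be the largest count over all placements. Then $\mathbb Ee^{Z(\mathcal O)}\le N^{|A|}e^{2NQ(\mathcal O)}$, so
$$\mathbb EZ(\mathcal O)\le|A|L+2NQ(\mathcal O).\tag{6}$$

The number of $b\notin A$ with $Y_b\cap A\in\mathcal U$ is a sum of independent indicators. Call its mean $m$. When the coupling succeeds, this number is at most $Z(\mathcal U)$, so $cm-\sqrt m\le\mathbb EZ(\mathcal U)$. With (6), this gives (H2) at $NL$ for $A\neq\emptyset$. The case $A=\emptyset$ follows from $k\le N$.

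Now condition on success, and use the embedding to pull $G$ back to a graph on $W$. By a union bound over injections, its density is at most $N^{|W|}/c$. Let $X_b$ be the neighborhood in $A$ of $b\in W\setminus A$, and let $f_b$ be its density. Put $E=\Gamma[W\setminus A]$. Superadditivity and (5) give
$$\sum_b\mathsf K(X_b)+\kappa|E|-O(\sqrt{|E|})\le|W|L+\log(1/c).\tag{7}$$
In particular $|E|=O(|W|L)$. Taking $A=\emptyset$ shows that $\mu(\Gamma)=O(L)$.

The set $\mathcal O=\{\sum_bf_b>NL\}$ has $Q(\mathcal O)\le|W|/(NL)$. By (6), $\sum_b\Pr[X_b\in\mathcal O]\le3|W|/(cL)$. Hence $B=\{b:\Pr[X_b\in\mathcal O]\le L^{-1/2}\}$ has size $(1-o(1))|W|$. For $b\in B$, put
$$\pi_b(y,x)=c\Pr[Y_b\cap A=y,\ X_b=x]\,\mathbf 1\{x\notin\mathcal O\}.$$
These plans have defect zero, mass at least $c/2$ and total load at most $NL$. Their costs are at most $(1+o(1))(\mathsf K(X_b)+1)$. So (7) gives (4). ∎

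### 5.3 Peeling

**Lemma 4.** Under the hypotheses of Proposition 2, there is a partition $V=S_0\cup\dots\cup S_{T-1}$ with $T=O(L^2)$, and an orientation with $\Gamma^+(b)=J_b\sqcup M_b$, as follows. Write $W_i=\bigcup_{j\ge i}S_j$.

1. If $b\in S_i$, then $J_b\subseteq W_{i+1}$, $M_b\subseteq W_i$, and $b$ has at most $L^{3/2}$ neighbors in $W_i$. Every vertex lies in $O(L^7)$ of the sets $M_b$.
2. Each $b$ has a *main plan* for $\Gamma^+(b)$ in $V$, with defect at most $r$ and loss at most $3L^{-20}$. The total load is $N^+$.
3. For each $j<T$, each $b\notin W_j$ has a *reserve plan* for $J_b\cap W_j$ in $W_j$, with defect at most $r$ and loss $\delta_{b,j}$. The total load is $N^+$, and $\sum_{b:\,a\in J_b}\delta_{b,j}\le1$ for every $a\in S_j$.

*Proof.* Start with $W_0=V$. Given a nonempty $W_i$, we construct $S_i$ in three steps.

*Step 1: reserve plans.* By (H2) and Lemma 2, the sets $J_b\cap W_i$, for $b\notin W_i$, have defect-zero plans in $W_i$ with total load at most $NL$ and total loss at most $2|W_i|L^2$.

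If one of these plans has loss above $1/2$, replace it by the plan that (E) supplied when $b$ was removed, moved to $W_i$. This at most doubles the total loss, and the total load is at most $(i+1)NL$. Now apply Lemma 3 to every plan. The resulting losses satisfy $\sum_b\delta_{b,i}\le4|W_i|L^{-18}$.

*Step 2: hubs.* Let $A_i$ consist of the vertices $a\in W_i$ that either have more than $L^5$ neighbors in $W_i$ or satisfy $\sum_{b\notin W_i:\,a\in J_b}\delta_{b,i}>1$. Since $\mu(\Gamma)=O(L)$ and $|J_b|\le L^{3/2}$, we have $|A_i|\le|W_i|/L^3$.

Apply (E) to $A_i\subseteq W_i$. Remove from $B$ the $o(|W_i|)$ vertices with more than $L^{3/2}$ neighbors in $W_i$. In each plan, discard the outputs at which the logarithm of the load exceeds $(1+L^{-1/2})(\operatorname{cost}(\pi_b)+1)$. By Markov's inequality, mass at least $1/L$ remains.

Lemma 3 now gives plans with defect at most $r$, loss at most $L^{-20}$ and total load $N^+$. Their loads satisfy $g_b\le e^{t_b}$ for numbers $t_b\ge0$ that, by (4), obey
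$$\sum_{b\in B}(\Lambda-t_b)-\kappa|\Gamma[W_i\setminus A_i]|\ge|W_i|$$
for some $\Lambda=(1+o(1))L$.

*Step 3: the layer.* For $S\subseteq B$, let $E(S)$ be the set of edges of $\Gamma[W_i\setminus A_i]$ that meet $S$. Choose $S_i\subseteq B$ to maximize $\sum_{b\in S}(\Lambda-t_b)-\kappa|E(S)|$. The maximum is at least $|W_i|$, so $|S_i|\ge|W_i|/\Lambda$. This gives $T=O(L^2)$.

For $U\subseteq S_i$, compare $S_i$ with $S_i\setminus U$. This shows that at most $\sum_{b\in U}(\Lambda-t_b)/\kappa$ edges of $E(S_i)$ have all their $S_i$-endpoints in $U$. By Hall's theorem, each edge of $E(S_i)$ can be assigned to an endpoint in $S_i$ so that $b$ receives at most $\lceil(\Lambda-t_b)/\kappa\rceil$ edges.

For $b\in S_i$, let $M_b$ be the set of other endpoints of its assigned edges, and put $J_b=\Gamma(b)\cap A_i$. Then
$$t_b+\kappa|M_b|\le\Lambda+\kappa.\tag{8}$$
Over all layers, this orients each edge exactly once and proves items 1 and 3.

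*Main plans.* For $b\in S_i$, run the plan from Step 2 on $Y_b\cap J_b$, copy $Y_b\cap M_b$, and fill the rest of $V$ $q$-randomly. Fail also if the likelihood ratio of $Y_b\cap M_b$ exceeds $\exp(\kappa|M_b|+L^{2/3})$. Since $|M_b|=O(L)$, Hoeffding's inequality bounds the loss by $2L^{-20}$. By (8), the load $\tilde g_b$ is at most $N^+$.

If $b'\in S_i$ and $M_b\cap M_{b'}=\emptyset$, then $\mathbb E_Q\tilde g_b\tilde g_{b'}\le\mathbb E_Qg_bg_{b'}$. There are only $L^{O(1)}$ other vertices $b'\in S_i$. Hence $\mathbb E_Q[\tilde g_b\sum_{b'\in S_i}\tilde g_{b'}]\le C$ for some $C=N^+$.

Finally, fail at every output where $\sum_{b'\in S_i}\tilde g_{b'}>L^{20}C$. This adds at most $L^{-20}$ to the loss. It also bounds the total load over all layers by $TL^{20}C=N^+$. ∎

*Proof of Proposition 2(a).* Let $\mathcal U$ be increasing. Resample each coordinate of a set $x$ from $Q$ with probability $1/L$, and let $s(x)$ be the probability that the result lies in $\mathcal U$. Then $\mathbb E_Qs=Q(\mathcal U)$.

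Suppose $\Pr[Y_b^+\in\mathcal U]\ge1/2$. With probability at least $1/3$, both $Y_b^+\in\mathcal U$ and the main plan succeeds. Its output $x$ then satisfies
$$s(x)\ge(1-1/L)^{L^{3/2}}(q/L)^r=N^{-o(1)}.$$
The total load is $N^+$, so there are at most $N^+\,\mathbb E_Qs=N^+Q(\mathcal U)$ such vertices $b$. ∎

### 5.4 Embedding

Consider graphs whose vertices carry colors from a finite probability space. In the *reference model*, colors are i.i.d. and edges are independently $q$-random. We denote its law by $Q$ as well.

For an injection $\sigma$ into the vertex set of a colored graph $H$, let $H^\sigma$ be the induced colored graph pulled back by $\sigma$. A random $H$ is *$C$-spread on an event $\mathcal E$* if, for every $s\ge1$ and every colored graph $K$ on $[s]$,
$$\sum_\sigma\Pr[H^\sigma=K,\ \mathcal E]\le C^sQ(K).$$
An induced subgraph of the reference model on $C$ vertices is always $C$-spread. The next lemma is an approximate converse.

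**Lemma 5.** Let $H$ have $k$ vertices and be $C$-spread on $\mathcal E$, where $C\ge1$. For $0<\delta<1$, it can be coupled with the reference model on $O(C\delta^{-2}\log 2k)$ vertices so that it is an induced subgraph with probability at least $\Pr[\mathcal E]-\delta$.

*Proof.* By max-flow min-cut, the best coupling succeeds with probability
$$\min_{\mathcal F}\big\{\Pr[H\notin\mathcal F]+\Pr[\text{the reference model has an induced member of }\mathcal F]\big\}.$$
Only families with $\Pr[H\in\mathcal F,\mathcal E]\ge\delta$ need attention. For such a family, let $\nu$ be the law of $H$ given this event. It is $(C/\delta)$-spread.

Take a reference graph $G$ on $M$ vertices, and let $M\to\infty$ with everything else fixed. Give each injection $\phi$ of the vertex set of $H$ into $[M]$ the weight $\nu(G^\phi)/Q(G^\phi)$.

By Chernoff's bound, with probability tending to one, every set of fewer than $k$ vertices has $1+o(1)$ times the expected number of one-vertex extensions of each type. The total weight is then $(1+o(1))M^k$. The injections whose image contains a given $s$-set $I$ have weight
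$$(1+o(1))M^{k-s}\sum_\sigma\frac{\nu(H^\sigma=G[I])}{Q(G[I])}\le(1+o(1))M^{k-s}(C/\delta)^s.$$

So (T3) applies with $\xi=2C/(\delta M)$. A uniform set of $O(C\delta^{-1}\log 2k)$ vertices contains an induced member of $\mathcal F$ with probability at least $1/2$. Such a set induces the reference model. With $\lceil1/\delta\rceil$ disjoint blocks of this size, the failure probability is at most $2^{-1/\delta}\le\delta$. ∎

*Proof of Proposition 2(b).* We construct a graph $H$ that nearly contains $F$, embed it, and then restore the missing edges.

**Step 1: the graph $H$.** Independently for each $b\in S_i$, run its main plan on $Y_b^+$. If this fails, run the reserve plans on $Y_b\cap J_b\cap W_j$ for $j=i+1,i+2,\dots$ until one succeeds. Fill all undetermined coordinates of $V$ $q$-randomly, and call the result $X_b$.

The sets $X_b$ are independent. The density $f_b$ of $X_b$ is at most one plus the sum of the loads of its plans. Therefore
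$$\sum_bf_b\le N_1\quad\text{for some }N_1=N^+.\tag{9}$$

Let $b\in S_i$ *own* the pairs $\{b,a\}$ with $a\in W_{i+1}\cup M_b$. No pair is owned twice, and every edge of $\Gamma$ is owned by its tail. Put an owned pair $\{b,a\}$ in $H$ if $a\in X_b$. Include the other pairs $q$-randomly.

Now consider $R=F\setminus H$. Charge to $b$ the at most $r$ edges missed by its successful plan. Charge every other missing edge $b\to a$ to $a$. For $a\in M_b$, such a charge requires the main plan of $b$ to fail. For $a\in J_b\cap S_j$, it requires the $j$th reserve plan of $b$ to fail.

By Lemma 4, the number of these charges to $a$ is a sum of independent indicators with mean at most $2$. It reaches $r'=\lceil3L/\log L\rceil$ with probability at most $2^{r'}/r'!=N^{-3+o(1)}$. Hence, with probability $1-o(1)$,
$$|R[U]|\le2r'|U|\quad\text{for all }U\subseteq V.\tag{10}$$

**Step 2: each layer is spread.** Let $H_i$ be $H[S_i]$ with $b$ colored by $X_b\cap W_{i+1}$. The reference color is a $q$-random subset of $W_{i+1}$. We claim that $H_i$ is $N^+$-spread on an event of probability at least $1-2L^{-4}$.

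Put $\Delta=L^{3/2}$, $m=\sqrt L$ and $\gamma=1/\min(q,1-q)$. Let $\bar f_b$ be the density of the color of $b$. For $U\subseteq S_i$, the density $w_U$ of $H_i[U]$ is a product of marginals of the $f_b$. The factor of $b$ depends on its color and on the edges of $\Gamma[U]$ that it owns. By (9), each marginal is at most $N_1$, and $\sum_b\bar f_b\le N_1$. A marginal that involves the color and $j$ pairs is also at most $\gamma^j\bar f_b$.

Call $U$ *large* if every component of $\Gamma[U]$ has more than $m$ vertices. Let $\mathcal L(K)=\sum_\sigma\Pr[H_i^\sigma=K]/Q(K)$. Let $\mathcal L'(K)$ be the same sum over those $\sigma$ with large image, with $\mathcal L'(\emptyset)=1$. Summing freely over the vertices of small components gives
$$\mathcal L(K)\le\sum_{I\subseteq[s]}\mathcal L'(K[I])\,(\gamma^mN_1)^{s-|I|}.\tag{11}$$
It remains to control
$$\Sigma_s=\sum_{I\subseteq S_i,\,|I|=s}\mathcal L'(H_i[I])=\sum_{U\text{ large},\,|U|=s}\ \sum_{\tau:U\hookrightarrow S_i}w_U(H_i^\tau).$$
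A large $s$-set is specified by at most $s/m$ roots and an exploration from them. So there are at most $(N+1)^{s/m}(e\Delta)^s=N^{o(s)}$ such sets.

Fix $U$ and $\tau$. Let $O$ be the graph on $U$ formed by the edges of $\Gamma[U]$ that $\tau$ maps to edges of $\Gamma$. The expectation $\mathbb Ew_U(H_i^\tau)$ is the $Q$-integral of $w_U$ times the density of $H_i^\tau$. Each pair outside $O$ occurs in at most one factor and can be integrated out. The integral then factorizes over the components of $O$:

- A component $C$ with more than $m$ vertices contributes at most $N_1^{|C|}$.
- Any other component contributes at most $\prod_{b\in C}\gamma^m\,\mathbb E_Q[\bar f_b\bar f_{\tau(b)}]$.

In both cases we bound the first density pointwise and integrate the second.

To sum over $\tau$, first fix a rooted spanning forest of $O$, in at most $(\Delta+1)^s$ ways. A tree $C$ with more than $m$ vertices has at most $N\Delta^{|C|}=N^{o(|C|)}$ possible embeddings. For each remaining vertex, use $\sum_{b'}\mathbb E_Q[\bar f_b\bar f_{b'}]\le N_1$. This gives $\mathbb E\Sigma_s\le N_2^s$ for some $N_2=N^+$.

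By Markov's inequality, $\Sigma_s\le(L^4N_2)^s$ for all $s\ge1$ with probability at least $1-2L^{-4}$. On this event, (11) gives $\mathcal L(K)\le(L^4N_2+\gamma^mN_1)^s$ for every $K$ that occurs in $H_i$. This proves the claim.

**Step 3: embedding $H$.** Take $T$ disjoint classes of $N^+$ vertices in a $q$-random graph, and embed $S_{T-1},\dots,S_0$ in turn. Once $W_{i+1}$ is embedded, color each vertex of the next class by its neighborhood in the image. This class is a fresh copy of the reference model, and $H_i$ is independent of the layers already embedded.

Apply Lemma 5 with $\delta=L^{-4}$ at each stage. The total failure probability is at most $3TL^{-4}=o(1)$. So the uncolored graph $H$ is $N^+$-spread on an event of probability $1-o(1)$. Draw $F$ from its conditional law given $H$, and intersect this event with (10).

**Step 4: restoring the missing edges.** Put $\eta=1/\log L$. Let $H'$ agree with $H\cup F$ on $\Gamma$. Off $\Gamma$, obtain it from $H$ by resampling each pair from $Q$ with probability $\eta$.

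Let $\mathsf T$ be the kernel that resamples every pair in this way. It preserves $Q$. On (10), for every injection $\sigma$ from $[s]$,
$$\Pr[(H')^\sigma=K\mid H,F]\le(1-\eta)^{-\mu(\Gamma)s}(\eta q)^{-2r's}\,\mathsf T(H^\sigma,K)=N^{o(s)}\,\mathsf T(H^\sigma,K).$$
Averaging and summing over $\sigma$ shows that $H'\supseteq F$ is $N^+$-spread on the same event. Lemma 5 with $\delta=1/L$ embeds $H'$ in $\mathcal G(n,q)$ with probability $1-o(1)$. Lemma 1 completes the proof. ∎

## 6 Proof of Theorem 3

**Part 2.** Let $a$ be the number of vertices of degree at least $t$, so that $e_t\ge at/2$. An $a$-set meets $M\le an$ pairs. By Hoeffding's inequality and a union bound, with high probability under $\mathcal H_0$ no $a$-set meets more than $qM+a\sqrt{n\log n}$ edges.

Under $\mathcal H_1$, with high probability the planted $a$-set meets at least $qM+(p-q)e_t-a\sqrt{n\log n}-D$ edges after the deletions. This exceeds the null bound for large $n$.

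**Part 1.** Let $A_0$ be the set of vertices of degree at least $t$. Repeatedly add a vertex with more than $(1+4/\delta)\mu(\Gamma)$ neighbors in the current set, and call the final set $A$. Counting edges inside $A$ gives $|A\setminus A_0|\le\delta|A_0|/4$.

Let $\Gamma_1$ consist of the edges meeting $A$, and put $\Gamma_2=\Gamma\setminus\Gamma_1$. Since $t|A_0|\le2e_t$, we have $|\Gamma_1|\le(1+\delta/2)e_t$.

Order $V$ with $A$ first, in a degeneracy order. Let $J_b\subseteq A$ be the set of earlier $\Gamma_1$-neighbors of $b$. Then $|J_b|=o(\log n)$, so every subset of $J_b$ has $Q$-probability at least some $\theta=n^{-o(1)}$.

*The coupling.* Draw $G_0\sim\mathcal G(n,q)$. Independently draw uniformly random disjoint classes $C_b\subseteq[n]$ of size $m=\lfloor n/2k\rfloor=\Omega(n^\varepsilon)$. The *pattern* of $x\in C_b$ is its neighborhood in $\phi(J_b)$. Process the vertices $b$ in order:

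1. Choose $x_b\in C_b$ uniformly.
2. Add each missing edge between $x_b$ and $\phi(J_b)$ with probability $(p-q)/(1-q)$.
3. Let $\phi(b)$ be a uniformly chosen *other* vertex of $C_b$ that now has the same pattern as $x_b$. If there is none, put $\phi(b)=x_b$.

Finally, add each missing edge of $\phi(\Gamma_2)$ with the same probability. Let $G_1$ be $G_0$ with all additions, and let $G'$ be $G_0$ with only these final additions.

No pair is examined twice. Given the updated patterns in $C_b$, the law of $x_b$ is constant on each set of vertices with equal patterns. Replacing $x_b$ by $\phi(b)$ therefore preserves the joint law. Hence $(\phi,G_1)$ has exactly the planted law.

Let $\mathcal E$ be the event that step 3 always has at least $m\theta/4$ choices. By Chernoff's bound, $\Pr[\mathcal E]\to1$. On $\mathcal E$, the set $G_1\setminus G'$ avoids $\phi(\Gamma)$. Its size has law $\mathrm{Bin}(|\Gamma_1|,p-q)$. Since $e_t=0$ or $e_t\ge t$, this size is at most $D$ with high probability.

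The adversary samples $G'$ given $(\phi,G_1)$ and outputs it whenever this is allowed. It remains to show that $d_{\rm TV}(G',G_0)\to0$.

*The remaining edges.* Condition on the classes and choices made for $A$, and on all pairs of $G_0$ that meet $\phi(A)$. On these pairs $G'=G_0$. The other pairs of $G_0$ are $q$-random and independent of $\phi$ and $\mathcal E$.

Let $\nu$ be the conditional law of $\phi$ restricted to $\mathcal E$. The unexposed classes lie at random among at least $n/2$ vertices. So prescribing the images of $s$ vertices outside $A$ has $\nu$-measure at most
$$(4m/n)^s\,(4/m\theta)^s=\xi^s,\qquad\xi=n^{-1+o(1)}.$$

Put $z=1+\chi^2(p\|q)$. The conditional density of $G'$ on the other pairs, restricted to $\mathcal E$, has second moment
$$\iint z^{|\phi(\Gamma_2)\cap\phi'(\Gamma_2)|}\,d\nu(\phi)\,d\nu(\phi').$$
An overlap component on $j$ vertices has at most $\mu(\Gamma)j$ edges. For fixed $\phi'$, there are at most $4^j(2|\Gamma|)^2t^{2(j-2)}$ choices of a $j$-vertex tree in $\Gamma_2$ together with an embedding of it in $\phi'(\Gamma_2)$. Summing over spanning forests of the overlap bounds the second moment by
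$$\exp\Big(\sum_{j\ge2}4^j(2|\Gamma|)^2t^{2(j-2)}\big(\xi z^{\mu(\Gamma)}\big)^j\Big)=1+o(1).$$
The first moment, averaged over the conditioning, is $\Pr[\mathcal E]=1-o(1)$. So the density tends to $1$ in $L^2$, and $d_{\rm TV}(G',G_0)\to0$. ∎

## 7 Conclusion and Outlook

The monotone adversary loses no power when it is confined to the alternative and to $(p-q)|\Gamma|$ expected deletions. For fixed $p,q$, the Hall number determines the critical ambient size up to a subpolynomial factor. Several questions remain.

1. *Nearly spanning graphs.* Since $h(\Gamma)\ge k$, Theorem 2 gives no impossibility result when $k=n^{1-o(1)}$.
2. *The remaining budgets.* Theorem 3 does not resolve degrees of order $n^{1/2+o(1)}$. At logarithmic density we have only the bounds of Theorem 1 and Theorem 3(2).
3. *Varying edge probabilities.* Theorem 1 holds for all $p,q$, but Theorems 2 and 3 require them to be fixed.
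4. *Computation.* We have not addressed whether $h(\Gamma)$ can be approximated efficiently. The optimal test in Section 4 uses exhaustive search.

## Appendix: Verification of the Examples

Fix an orientation with out-degrees at most $d$. One with $d=\lceil\mu(\Gamma)\rceil$ always exists [Hak65]. Suppose the likelihood ratio of each $Y_b^+$ exceeds $K\ge1$ with probability at most $\theta$. Let $\lambda_b$ be this ratio, set to zero where it exceeds $K$. For increasing $\mathcal U$,
$$\Pr[Y_b^+\in\mathcal U]\le\mathbb E_Q[\lambda_b\mathbf 1_{\mathcal U}]+\theta\le KQ(\mathcal U)+\theta.\tag{12}$$
Hence (H1) holds for $N\ge4kK$ if $\theta\le1/4$.

In (H2), all but at most $d|A|$ vertices have $Y_b\cap A=Y_b^+\cap A$. So (H2) also holds for $N\ge4kK$, provided $k\theta\le1$ and $d+1\le\log^2N$.

**Example 1.** Take $K=(p/q)^d$, $\theta=0$ and $N=n^{1-\varepsilon/2}$.

**Example 2.** Take $K=n^{1-\varepsilon/2}$. Hoeffding's inequality gives $\theta=n^{-\Omega(1)}$. Each $\Gamma^+(b)$ meets only $n^{o(1)}$ other out-neighborhoods. Hence $\mathbb E_Q(\sum_{b\in I}\lambda_b)^2\le|I|n^{1-\varepsilon/3}$ for every $I\subseteq V$. By (12) and Cauchy–Schwarz,
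$$\sum_{b\in I}\Pr[Y_b^+\in\mathcal U]\le n^{1-\varepsilon/6}Q(\mathcal U)+|I|\,n^{-\Omega(1)}.$$
For (H1), let $I$ be the set being counted. For (H2), we may assume $\emptyset\notin\mathcal U$, and we let $I$ consist of the at most $|A|n^{o(1)}$ neighbors of $A$. This gives $h(\Gamma)\le n^{1-\varepsilon/7}$.

**Example 3.** The function $\ell(s)=d_{\rm KL}(s\|q)-d_{\rm KL}(s\|p)$ is affine and strictly increasing, with $\ell(p)=\kappa$. Orient all edges toward the small side.

For any fixed $\eta>0$, take $K=n^{\alpha\ell(s^\star)+\eta}$. Chernoff's bound gives $k\theta\to0$, which proves the upper bound on $h(\Gamma)$. Taking $K=n^{\alpha\kappa+\eta}$ gives $\theta\to0$, which proves the claim about (H1).

For the lower bound, fix $p<s<s^\star$. Apply (H2) with $A$ the small side and $\mathcal U=\{x:|x|\ge s|A|\}$. The left side is $n^{\beta-\alpha d_{\rm KL}(s\|p)+o(1)}$, a positive power of $n$, while $Q(\mathcal U)=n^{-\alpha d_{\rm KL}(s\|q)+o(1)}$. Hence $h(\Gamma)\ge n^{\beta+\alpha\ell(s)-o(1)}$. Letting $s\uparrow s^\star$ completes the verification. ∎
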